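# Dimension-Free Constraint Sampling for Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider variational inequalities whose feasible set, assumed nonempty, consists of the points of a known compact convex set $Y\subset\Re^n$ that lie almost surely in a random closed convex set. The mapping $F$ is known and continuous. We ask how many independent samples of the constraint are needed, and we do not count computation. For pseudomonotone $F$ we give a rule that uses $N$ samples and returns a point satisfying the inequality exactly against every feasible point. Its expected squared Euclidean distance to a fresh constraint is at most $16R^2/(N+1)$, where $R$ is the radius of $Y$. This bound involves no dimension, no regularity constant and no constant of $F$, and it is optimal up to an absolute factor when $Y$ is a ball. For pseudomonotone $F$ and the weak (Minty) form of the inequality, we determine the optimal expected distance for every $Y$ and every norm, within a factor $O(\log^3N)$. Finally, we show that without pseudomonotonicity every rule needs $\Omega(n)$ samples in the worst case to reach a fixed accuracy, even for Lipschitz $F$ and linearly regular constraints.

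**Key words:** variational inequalities, constraint sampling, scenario approach, random projection, sample complexity, stability.

## 1 Introduction

A variational inequality (VI) asks for a point $x^*$ of a closed convex set $X\subset\Re^n$ such that

$$F(x^*)'(y-x^*)\ge0,\qquad\forall\,y\in X.\tag{1}$$

We refer to Facchinei and Pang [FaP03] for background. We study the case

$$X=\{x\in Y\mid x\in X_w\ \text{with probability }1\},\tag{2}$$

where $Y$ is a known compact convex set and $X_w$ is a random closed convex set that can only be sampled. This covers very large finite families of constraints, as well as robust optimization and equilibrium problems.

There are two established ways to use the samples. The first is the incremental constraint projection method of Wang and Bertsekas [WaB15], whose basic form is

$$x_{k+1}=\Pi_{w_k}\big[x_k-\alpha_kF(x_k)\big],$$

where $\Pi_w$ is the projection onto $X_w$. Its error bounds do not contain $n$ explicitly. However, they require strong monotonicity, Lipschitz continuity and linear regularity of the constraints, and they deteriorate with the corresponding constants.

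The second is the scenario approach, which solves the problem exactly over $Y\cap X_{w_1}\cap\cdots\cap X_{w_N}$. It needs no regularity, but it pays for the dimension. For convex optimization, the classical bound on the probability of violating a fresh constraint is $n/(N+1)$ [CaC05]. The dependence on the dimension remains even if only large violations are counted (see Example 1).

We ask whether both costs can be avoided. A finite sample cannot guarantee feasibility, so we measure the infeasibility of a point $x\in Y$ by

$$V(x)=\mathbf E_w\big[d_w^2(x)\big],\qquad d_w(x)=\|x-\Pi_wx\|.$$

In the inequality itself we allow no error. We require either the *strong inequality*

$$F(x)'(y-x)\ge0,\qquad\forall\,y\in X,\tag{3}$$

or the *weak inequality*

$$F(y)'(y-x)\ge0,\qquad\forall\,y\in X.\tag{4}$$

For pseudomonotone $F$, (3) implies (4), and the converse can fail when $x\notin X$.

Suppose that $F$ is known and continuous, that $X$ is nonempty, and that $Y$ lies in the ball of radius $R$ about the origin. We prove three main results.

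- **Euclidean distance.** The *relaxed rule* solves the VI over the set
$$\Big\{x\in Y\ \Big|\ \|x\|^2+\tfrac14\sum_{i=1}^Nd_{w_i}^2(x)\le R^2\Big\},$$
with a specified tie-breaking. For every pseudomonotone $F$, its output satisfies (3) and $\mathbf E[V]\le16R^2/(N+1)$. Hence $16R^2/(\delta^2\epsilon)$ samples bring the probability of missing a fresh constraint by $\delta$ or more down to $\epsilon$. This is optimal up to a constant when $Y$ is the ball, $1\le R^2/\delta^2\le n$ and $\epsilon<1/16$.

- **Arbitrary norms.** The *averaged rule* takes the mean of the scenario solutions of all subsamples. For pseudomonotone $F$ it satisfies (4). For every $Y$ and every norm, its expected distance to a fresh constraint is within a factor $O(\log^3N)$ of the best that any rule can guarantee, even for halfspace constraints.

- **General mappings.** Without pseudomonotonicity, the worst-case number of samples needed for a small fixed accuracy is $\Theta(n)$. The lower bound applies to every rule. It holds with radius, Lipschitz constant and regularity constant independent of $n$, and even if (3) is required only approximately.

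The two positive results do not come from uniform convergence, since the sets involved may contain points that are far from half of the constraints. They rest on deterministic bounds for the effect of deleting one sample. The lower bound reflects a topological obstruction: a solution may lie at the end of a long path of constraints, and every gap in the sample looks like that end.

We now describe related work. Random feasibility steps go back to Polyak [Pol01] and Nedić [Ned11]. For $F=0$, the standard analysis of these steps already gives $\mathbf E[V]=O(R^2/N)$. The method of [WaB15] has been extended to monotone mappings or to infinitely many constraints by Iusem, Jofré and Thompson [IJT19], Cui and Shanbhag [CuS21], and Chakraborty and Nedić [ChN24], under regularity conditions on the constraints. Zhang, He and Muehlebach [ZHM24] bound a weak gap together with the violation of finitely many functional constraints. These works give iterative methods with errors that depend on constants of $F$. We obtain (3) exactly, with a bound that is uniform in $F$, but we do not bound the work of solving the sampled problem.

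Constraint sampling was developed by de Farias and Van Roy [FaV04], Calafiore and Campi [CaC05], and Campi and Garatti [CaG08]. It was extended to VIs by Paccagnan and Campi [PaC19] and by Fabiani, Margellos and Goulart [FMG20], and to softened constraints by Garatti and Campi [GaC22]. These guarantees depend on $n$ or on a count of constraints observed after solving. Lauer [Lau23] gives dimension-free margin bounds for constraint functions of a prescribed form. In our setting the convex sets are arbitrary.

Several of our tools come from learning theory. The use of stability under deletion follows Bousquet and Elisseeff [BoE02] and Shalev-Shwartz et al. [SSSS10]. Averaging over subsamples is a form of Breiman's bagging [Bre96], and its stability for arbitrary bounded base rules, including rules with values in a Hilbert space, was shown by Soloff, Barber and Willett [SBW24a], [SBW24b]. We use the fat-shattering dimension [KeS94], [ABCH97] and a counting argument of Alon et al. [AHHM21]. The idea of embedding a path in a fixed point problem is due to Hirsch, Papadimitriou and Vavasis [HPV89], and its Euclidean version to Rubinstein [Rub16]. To our knowledge, the three results above are new.

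Section 2 gives the assumptions and a basic lower bound. Sections 3 and 4 analyze the relaxed and the averaged rule. Section 5 treats general mappings, and Section 6 contains examples.

We write $x'$ for the transpose, $\|x\|$ for the Euclidean norm, and $s_+=\max\{s,0\}$. We abbreviate $d_{w_i}$ as $d_i$, and denote by $\mathrm d(x)$ the Euclidean distance from $x$ to $X$. Unless stated otherwise, $N\ge1$.

## 2 Assumptions and Preliminaries

**Assumption 1** *The set $Y$ is compact and convex, and $\|x\|\le R$ on $Y$. The mapping $F:Y\mapsto\Re^n$ is continuous. The set $X_w$ is a random closed convex set, the set $X$ of Eq. (2) is nonempty, and $w_1,w_2,\ldots$ are independent copies of $w$.*

**Assumption 2** *The mapping $F$ is pseudomonotone: for all $x,y\in Y$,*
$$F(x)'(y-x)\ge0\quad\Longrightarrow\quad F(y)'(y-x)\ge0.$$

Every monotone mapping satisfies Assumption 2. The set $X$ is closed and convex. By considering a countable dense subset of $X$, we see that with probability 1 we have $X\subset X_{w_i}$ for all $i$. We always work on this event.

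A *rule* is a measurable, possibly randomized, map from $(X_{w_1},\ldots,X_{w_N})$ to $Y$. It may depend on $Y$, $F$ and $N$, but not on the distribution of $w$. Our rules are built from unique minimizers over sets that depend measurably on the sample, and we do not discuss measurability further.

We call the constraints *linearly regular* with constant $\kappa$ if

$$\mathrm d^2(x)\le\kappa V(x),\qquad\forall\,x\in Y.\tag{5}$$

This is the form in which regularity is used in [WaB15]. Among our upper bounds, only Prop. 5 assumes it.

We use the following classical facts (see [FaP03], Sections 2.2 and 2.3).

**Theorem 1** *Let $K$ be nonempty, compact and convex, and let $F$ be continuous on $K$.*

*(a) The VI defined by $F$ over $K$ has a solution.*

*(b) Every $x\in K$ with $F(y)'(y-x)\ge0$ for all $y\in K$ is a solution. If $F$ is pseudomonotone, the converse holds, and so the solution set is compact and convex.*

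The function $V$ is continuous, and its zeros in $Y$ are the points of $X$. Thus, if points $x_k\in Y$ satisfy (3) or (4) and $V(x_k)\to0$, all their limit points solve the VI (1).

To treat other distances, let $\|\cdot\|_\circ$ be any norm, with dual norm $\|\cdot\|_*$ and distance function $\mathrm{dist}_\circ$. Define

$$W(x)=\mathbf E_w\big[\mathrm{dist}_\circ(x,X_w)\big].$$

For $t>0$, the *fat-shattering dimension* $D(t)$ is the largest $k$ for which there are vectors $g_1,\ldots,g_k$ with $\|g_i\|_*\le1$, and scalars $b_1,\ldots,b_k$, with the following property. For every $A\subset\{1,\ldots,k\}$, some $x\in Y$ satisfies

$$g_i'x\ge b_i+t\quad(i\in A),\qquad g_i'x\le b_i\quad(i\notin A).\tag{6}$$

Such vectors are linearly independent, so $D(t)\le n$.

**Lemma 1** *Let $1\le k\le D(t)$, and consider any rule with output $\hat x$. Each of the following inequalities holds for some distribution on halfspaces with $X\ne\emptyset$:*
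$$\mathbf E\big[W(\hat x)\big]\ge\frac t8\min\Big\{1,\frac kN\Big\},\qquad \mathbf P\Big(\mathrm{dist}_\circ(\hat x,X_{w_{N+1}})\ge\frac t2\Big)\ge\frac18\min\Big\{1,\frac kN\Big\}.$$

*Proof.* Choose $A$ uniformly at random. Give each of the $k$ halfspaces in Eq. (6) probability $p=\min\{1/k,1/(2N)\}$, and give the remaining probability to a fixed halfspace containing $Y$. With probability $kp(1-p)^N\ge kp/2$, sample $N+1$ is one of the $k$ halfspaces and its index $i$ has not appeared before. Given this event and $i$, the two possible halfspaces for $i$ are equally likely, independently of $\hat x$. The distances from $\hat x$ to these two sum to at least $t$. Hence their mean is at least $t/2$, and at least one of them is at least $t/2$. Each inequality therefore holds on average over $A$, and so for some $A$. ■

## 3 Sample Complexity in the Euclidean Norm

For a finite set $I$ of sample indexes, define

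$$\varphi_I(x)=\|x\|^2+\frac14\sum_{i\in I}d_i^2(x),\qquad K_I=\{x\in Y\mid\varphi_I(x)\le R^2\}.$$

The set $K_I$ is compact and convex, and it contains $X$. Let $u_I$ be the minimizer of $\varphi_I$ among the solutions of the VI over $K_I$. It exists and is unique, by Theorem 1 and the strong convexity of $\varphi_I$. The relaxed rule returns

$$\hat x_N=u_{\{1,\ldots,N\}}.\tag{7}$$

The samples enter through a single smooth convex constraint, whose gradient requires one projection onto each sampled set.

### 3.1 Expected Infeasibility

Solutions of a pseudomonotone VI can be arbitrarily sensitive to the feasible set. The next lemma shows that the sets $K_I$ prevent this, uniformly in $F$.

**Lemma 2** *Under Assumptions 1 and 2, for all $I\subset J$,*
$$\|u_I-u_J\|^2\le\frac14\sum_{i\in J\setminus I}d_i^2(u_I).$$

*Proof.* Consider the closed convex set
$$M_J=\{z\in Y\mid F(y)'(y-z)\ge0\ \text{for all }y\in K_J\}.$$
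By Theorem 1(b), the solution set of the VI over $K_J$ is $M_J\cap K_J$. Points of $M_J$ outside $K_J$ have $\varphi_J>R^2$, so $u_J$ minimizes $\varphi_J$ over all of $M_J$. Since $K_J\subset K_I$, Theorem 1(b) also gives $u_I\in M_J$. The function $\varphi_J-\|\cdot\|^2$ is convex, so

$$\varphi_J(u_I)\ge\varphi_J(u_J)+\|u_I-u_J\|^2.\tag{8}$$

We next show that

$$\varphi_I(u_I)\le\varphi_J(u_J).\tag{9}$$

This is clear if $\varphi_J(u_J)=R^2$. Otherwise, for each $y\in Y$, the point $u_J+s(y-u_J)$ lies in $K_J$ for small $s>0$, and hence $F(u_J)'(y-u_J)\ge0$. Then $u_J$ also solves the VI over $K_I$, and the definition of $u_I$ gives $\varphi_I(u_I)\le\varphi_I(u_J)\le\varphi_J(u_J)$.

By Eqs. (8) and (9), $\|u_I-u_J\|^2\le\varphi_J(u_I)-\varphi_I(u_I)$, which is the claim. ■

**Proposition 1 (Relaxed Rule: Dimension-Free Bound)** *Let Assumptions 1 and 2 hold, and let $N\ge0$. Then $\hat x_N$ satisfies the strong inequality (3) with probability 1, and*
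$$\mathbf E\big[V(\hat x_N)\big]\le\frac{16R^2}{N+1}.$$
*Consequently, for every $\delta>0$,*
$$\mathbf P\big(d_{N+1}(\hat x_N)\ge\delta\big)\le\frac{16R^2}{\delta^2(N+1)}.$$

*Proof.* The inequality (3) holds because $X\subset K_{\{1,\ldots,N\}}$. Let $J=\{1,\ldots,N+1\}$ and $u^i=u_{J\setminus\{i\}}$. Since $d_i$ is 1-Lipschitz, Lemma 2 gives
$$d_i(u^i)\le d_i(u_J)+\|u^i-u_J\|\le d_i(u_J)+\tfrac12d_i(u^i).$$
Thus $d_i(u^i)\le2d_i(u_J)$. Since $u_J\in K_J$, we obtain

$$\sum_{i=1}^{N+1}d_i^2(u^i)\le4\sum_{i=1}^{N+1}d_i^2(u_J)\le16R^2.\tag{10}$$

The rule is symmetric in the samples, and $w_i$ is independent of $u^i$. Hence every term on the left has expected value $\mathbf E[V(\hat x_N)]$. The last statement follows from Markov's inequality. ■

### 3.2 Optimality and High Confidence

**Proposition 2 (Euclidean Lower Bound)** *Let $Y$ be the ball of radius $R$ about the origin, and consider any rule with output $\hat x$. For some distribution on halfspaces with $X\ne\emptyset$, we have $\mathbf E[V(\hat x)]\ge R^2/(8N)$. If $1\le R^2/\delta^2\le n$, then for some such distribution*
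$$\mathbf P\big(d_{N+1}(\hat x)\ge\delta\big)\ge\frac1{16}\min\Big\{1,\frac{R^2}{\delta^2N}\Big\}.$$

*Proof.* For $k\le n$, the ball contains the cube $[-R/\sqrt k,R/\sqrt k]^k$ in its first $k$ coordinates, so $D(2R/\sqrt k)\ge k$. Apply the second inequality of Lemma 1 with $k=1$ and with $k=\lfloor R^2/\delta^2\rfloor$. ■

A standard validation step gives high confidence. Given $\beta\in(0,1)$, let $k=\lceil\log_2(2/\beta)\rceil$. Apply the relaxed rule to $k$ disjoint batches of $\lfloor N/(2k)\rfloor$ samples. Among the $k$ outputs, return one with the least mean $\hat V$ of the squared distances to the remaining $N'\ge N/2$ sets.

**Proposition 3 (Relaxed Rule: High Confidence)** *Let Assumptions 1 and 2 hold. The point just described satisfies (3) with probability 1. With probability at least $1-\beta$ it has $V\le CR^2\ln(2/\beta)/N$, where $C$ is an absolute constant.*

*Proof.* By Prop. 1 and Markov's inequality, each output has $V\le64kR^2/N$ with probability at least $1/2$. So some output does, with probability at least $1-\beta/2$.

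For a random variable $Z\in[0,1]$ with mean $p$, we have $\mathbf E[e^Z]\le e^{2p}$ and $\mathbf E[e^{-Z}]\le e^{-p/2}$. Apply this to $Z=d_w^2/(4R^2)$, and let $\Delta=4R^2\ln(4k/\beta)/N'$. By Chernoff's bound, with probability at least $1-\beta/2$, all $k$ outputs satisfy $\hat V\le2V+\Delta$ and $V\le2\hat V+2\Delta$. On the two events, the selected point has $V\le256kR^2/N+4\Delta$. ■

## 4 Sample Complexity in Arbitrary Norms

Lemma 2 uses the strong convexity of the squared Euclidean norm, which has no dimension-free counterpart in a general norm. We replace it by averaging. Let $x_I$ be the solution of least Euclidean norm of the VI over $Y\cap\bigcap_{i\in I}X_{w_i}$. The averaged rule returns

$$\bar x_N=2^{-N}\sum_{I\subset\{1,\ldots,N\}}x_I.\tag{11}$$

The rule does not depend on $\|\cdot\|_\circ$, so the same point obeys the bounds below in every norm.

For the analysis, fix $N+1$ samples. Let $I$ be a uniformly random subset of $\{1,\ldots,N+1\}$, and write $\mathbf E_I$ for the expectation over $I$. Put $\varepsilon_i=1$ if $i\in I$ and $\varepsilon_i=-1$ otherwise, and define
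$$x^{+i}=\mathbf E_I[x_I\mid i\in I],\qquad x^{-i}=\mathbf E_I[x_I\mid i\notin I].$$
The point $x^{-i}$ is the output of the rule on the $N$ samples other than $w_i$. By convexity of $X_{w_i}$ and by the definitions,

$$x^{+i}\in X_{w_i},\qquad x^{+i}-x^{-i}=2\,\mathbf E_I[\varepsilon_ix_I].\tag{12}$$

### 4.1 Reduction to Halfspaces

Define the Rademacher complexity of the linear functions on $Y$ by
$$\rho_k=\max_{\|g_1\|_*,\ldots,\|g_k\|_*\le1}\ \mathbf E\Big[\max_{x\in Y}\frac1k\sum_{i=1}^k\varepsilon_ig_i'x\Big],$$
where the $\varepsilon_i$ are independent uniform signs. A mean of $k+1$ terms is the mean of its $k+1$ means with one term deleted, so $\rho_{k+1}\le\rho_k$.

**Lemma 3** *For any points $x_I\in Y$,*
$$\frac1{N+1}\sum_{i=1}^{N+1}\|x^{+i}-x^{-i}\|_\circ\le2\rho_N.$$

*Proof.* Choose $g_i$ with $\|g_i\|_*\le1$ and $g_i'(x^{+i}-x^{-i})=\|x^{+i}-x^{-i}\|_\circ$. These vectors do not depend on $I$. By the identity in Eq. (12), the sum equals $2\mathbf E_I[\sum_i\varepsilon_ig_i'x_I]\le2(N+1)\rho_{N+1}$. ■

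The bound $2\rho_N$ can be far from sharp: it decays no faster than $N^{-1/2}$, even for $n=1$. To match Lemma 1 we also use the fact that $x_I$ satisfies its own constraints exactly. Let $\ell=\log_2(N+2)$.

**Lemma 4** *Consider $N+1$ inequalities $g_i'x\le b_i$, with $\|g_i\|_*\le1$, that have a common solution in $Y$. Let each $x_I\in Y$ satisfy those with $i\in I$. For $t>0$, let $Z_t$ be the number of $i$ with $g_i'x_I\ge b_i+t$. Then*
$$\mathbf E_I[Z_t]\le\min\Big\{\frac{N+1}2,\ 2\ell^2D(t)\Big\}.$$

*Proof.* The first bound holds because only indexes outside $I$ are counted. For the second, give $x\in Y$ the label 0 at $i$ if $g_i'x\le b_i$, the label 1 if $g_i'x\ge b_i+t$, and no label otherwise. Write $D=D(t)$. The common solution has all labels 0, so if $D=0$ no point has a label 1. Assume that $D\ge1$.

We follow the counting argument of [AHHM21]. A set $S\subset Y$ *shatters* an index set if every 0-1 labeling of that index set is realized by a point of $S$. Let $s(S)$ be the number of shattered index sets. Then $s(S)\ge1$ for nonempty $S$, and $s(Y)\le(N+2)^D$. Let $S_{i,0}$ and $S_{i,1}$ consist of the points of $S$ with label 0 and label 1 at $i$. An index set shattered by either of them omits $i$. If it is shattered by both, its union with $\{i\}$ is shattered by $S$. Hence
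$$s(S)\ge s(S_{i,0})+s(S_{i,1}).$$

Given $x\in Y$, start with $S=Y$ and process $i=1,\ldots,N+1$. Guess the label $a$ with the larger $s(S_{i,a})$, choosing 0 in a tie. If $x$ has the opposite label, record that label and replace $S$ by $S_{i,1-a}$; call this a correction. Otherwise record the guess.

The set $S$ always contains $x$, and a correction at least halves $s(S)$. So there are at most $D\ell$ corrections. The recorded vector is determined by the positions of the corrections, so at most $(N+2)^{D\ell}=2^{D\ell^2}$ vectors occur. The recorded vector agrees with all the labels of $x$.

The vector of $x_I$ vanishes on $I$ and has at least $Z_t$ ones. A fixed vector with at least $r$ ones vanishes on $I$ with probability at most $2^{-r}$. Therefore
$$\mathbf E_I[Z_t]\le\sum_{r\ge1}\min\{1,2^{D\ell^2-r}\}\le D\ell^2+1\le2D\ell^2.\qquad■$$

Define
$$\Psi_N=\sup_{t>0}\ t\min\Big\{1,\frac{D(t)}N\Big\}.$$
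This quantity depends only on $N$, $Y$ and the norm.

**Proposition 4 (Averaged Rule: Near-Optimality in Every Norm)** *Let Assumptions 1 and 2 hold. Then $\bar x_N$ satisfies the weak inequality (4) with probability 1, and*

$$\mathbf E\big[W(\bar x_N)\big]\le\min\{2\rho_N,\ 4\ell^3\Psi_N\}.\tag{13}$$

*Conversely, for every rule, the supremum of $\mathbf E[W]$ over the distributions on halfspaces with $X\ne\emptyset$ is at least $\Psi_N/8$.*

*Proof.* Each $x_I$ satisfies (4) by Theorem 1(b), and (4) is preserved by averaging. The converse statement is Lemma 1.

To prove Eq. (13), let $\delta_i=\mathrm{dist}_\circ(x^{-i},X_{w_i})$. Each $\delta_i$ has expected value $\mathbf E[W(\bar x_N)]$, so it suffices to bound the mean of the $\delta_i$ for fixed samples. By Eq. (12) and Lemma 3, this mean is at most $2\rho_N$.

For the second bound, the separation theorem gives $g_i$ and $b_i$ with
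$$\|g_i\|_*\le1,\qquad X_{w_i}\subset\{x\mid g_i'x\le b_i\},\qquad g_i'x^{-i}-b_i=\delta_i,$$
where we take $g_i=0$ and $b_i=0$ if $\delta_i=0$. These inequalities depend on the whole sample but not on $I$, so Lemma 4 applies to them. Moreover,
$$\delta_i=\mathbf E_I[g_i'x_I-b_i\mid i\notin I]\le2\,\mathbf E_I\big[(g_i'x_I-b_i)_+\big].$$
Summing over $i$, we obtain
$$\frac1{N+1}\sum_i\delta_i\le\frac2{N+1}\int_0^\infty\mathbf E_I[Z_t]\,dt\le\int_0^\infty\min\Big\{1,\frac{4\ell^2D(t)}N\Big\}dt.$$

Let $\Delta$ be the diameter of $Y$ in $\|\cdot\|_\circ$, which we may assume positive. We have $D(t)=0$ for $t>\Delta$ and $D(\Delta)\ge1$, so $\Delta/N\le\Psi_N\le\Delta$. The integrand is at most $\min\{1,4\ell^2\Psi_N/t\}$. Splitting the integral at $t=\Psi_N$ bounds it by $\Psi_N(1+4\ell^2\ln N)\le4\ell^3\Psi_N$. ■

### 4.2 Error Bound under Linear Regularity

In [WaB15], feasibility is attained faster than optimality. The averaged rule shows the same behavior, without Lipschitz continuity and without knowledge of any constant.

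**Proposition 5 (Averaged Rule: Strongly Monotone Mappings)** *Let Assumption 1 and Eq. (5) hold, and suppose that $(F(x)-F(y))'(x-y)\ge\sigma\|x-y\|^2$ on $Y$, with $\sigma>0$. Let $x^*$ solve the VI (1), and let $B=\|F(x^*)\|$. Then*
$$\mathbf E\big[\|\bar x_N-x^*\|^2\big]\le\frac{4\kappa B^2}{\sigma^2(N+1)},\qquad\mathbf E\big[V(\bar x_N)\big]\le\frac{16\kappa B^2}{\sigma^2(N+1)^2}.$$

*Proof.* Since $F(x_I)'(x^*-x_I)\ge0$, strong monotonicity gives
$$\sigma\|x_I-x^*\|^2\le F(x^*)'(x^*-x_I).$$
Hence $c_N=\mathbf E[F(x^*)'(x^*-\bar x_N)]$ satisfies $\sigma\mathbf E[\|\bar x_N-x^*\|^2]\le c_N\le2BR$. The signs $\varepsilon_i$ are orthonormal and have zero mean, so Eq. (12) and Bessel's inequality give
$$\sum_i\|x^{+i}-x^{-i}\|^2\le4\,\mathbf E_I\big[\|x_I-x^*\|^2\big].$$
Taking expectations, we obtain

$$\mathbf E\big[V(\bar x_N)\big]\le\frac{4c_{N+1}}{\sigma(N+1)}.\tag{14}$$

By Eq. (1), $F(x^*)'(x^*-x)\le B\,\mathrm d(x)$ for all $x$. With Eqs. (5) and (14), this yields $c_N^2\le C_Nc_{N+1}$, where $C_N=4\kappa B^2/(\sigma(N+1))$. Since $C_N$ is nonincreasing, the finite number $c=\sup_{k\ge N}c_k$ satisfies $c^2\le C_Nc$. Thus $c\le C_N$, and both bounds follow. ■

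### 4.3 Extensions

In optimization problems, the cost may be sampled too. Let $H(x)=\mathbf E[h(x,v)]$ be finite, where each $h(\cdot,v)$ is convex on $Y$ and 1-Lipschitz for $\|\cdot\|_\circ$. Let the pairs $(v_i,w_i)$ be independent and identically distributed, and let rules also see the functions $h_i=h(\cdot,v_i)$. In Eq. (11), take $x_I$ to be the minimizer of least Euclidean norm of $\sum_{i\in I}h_i$ over $Y\cap\bigcap_{i\in I}X_{w_i}$.

**Proposition 6 (Sampled Convex Costs)** *In this setting, with $Y$ and $X_w$ as in Assumption 1, Eq. (13) holds and*
$$\mathbf E\big[H(\bar x_N)\big]-\min_XH\le2\rho_N.$$
*For every rule, there is a problem with $X_w=\Re^n$ and linear costs on which the expected excess cost is at least $\rho_N/6$.*

*Proof.* The proof of Eq. (13) used only the feasibility of the points $x_I$ and the symmetry of the rule. For $y\in X$, Jensen's inequality gives
$$\sum_ih_i(x^{+i})\le2\,\mathbf E_I\Big[\sum_{i\in I}h_i(x_I)\Big]\le2\,\mathbf E_I\Big[\sum_{i\in I}h_i(y)\Big]=\sum_ih_i(y).$$
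By Lemma 3, replacing each $x^{+i}$ by $x^{-i}$ adds at most $2(N+1)\rho_N$ to the left side. Taking expectations proves the upper bound.

For the lower bound, take $N$ vectors attaining $\rho_N$ and repeat each three times, obtaining $g_1,\ldots,g_{3N}$. Draw independent uniform signs $\varepsilon_1,\ldots,\varepsilon_{3N}$, and let $h(x,v)=-\varepsilon_vg_v'x$, with $v$ uniform. A sum of three signs has expected absolute value $3/2$. By conditioning on the signs of these sums and using Jensen's inequality, we obtain $\mathbf E[\min_YH]\le-\rho_N/2$. A rule sees at most $N$ of the signs, and the others are independent of its output. Its expected cost is therefore at least $-\rho_N/3$. ■

Thus the minimax rate of Lipschitz stochastic convex optimization is $\Theta(\rho_N)$ for every domain and every norm. The general bounds known to us either involve the sequential complexity that governs mirror descent [SST11], or add a term proportional to the dimension to the sample size [CLY24].

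## 5 Sample Complexity without Pseudomonotonicity

**Proposition 7 (General Mappings)**

*(a) Let Assumption 1 hold, let $\delta\in(0,R]$ and $\beta\in(0,1)$, and suppose that*
$$N\ge\frac{8R^2}{\delta^2}\Big(n\ln\frac{9R}\delta+\ln\frac1\beta\Big).$$
*With probability at least $1-\beta$, every solution of the VI over $Y\cap X_{w_1}\cap\cdots\cap X_{w_N}$ satisfies (3) and $V\le\delta^2$.*

*(b) There are positive absolute constants $\epsilon,L,\kappa,n_0$ with the following property. For each $n\ge n_0$, there are a compact convex set $Y\subset\Re^n$ and a mapping $F$, bounded by $L$ and $L$-Lipschitz on $Y$, such that every rule with $N\le n/1024$ fails for some distribution on finitely many polyhedra. This distribution satisfies Assumption 1 with $R=5$, and Eq. (5). Failure means that with probability at least $0.99$, the output $\hat x$ satisfies*
$$V(\hat x)>\epsilon\qquad\text{or}\qquad\min_{y\in X}F(\hat x)'(y-\hat x)<-\epsilon.$$

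*Proof of (a).* Let $r=\delta/3$ and $p=\delta^2/(8R^2)$. Take an $r$-net of $Y$ with at most $(9R/\delta)^n$ points. By the union bound, with probability at least $1-\beta$, every net point $z$ within $r$ of all the sampled sets has $\mathbf P_w(d_w(z)>r)\le p$. Every point of the sampled intersection is within $r$ of such a $z$, so it has $V\le4r^2+4R^2p\le\delta^2$. The inequality (3) holds because the intersection contains $X$. ■

For part (b), we first associate with each path a mapping whose approximate solutions reveal the last vertex. We then move all information about the path into the constraints.

### 5.1 A Mapping That Encodes a Path

Let $d=\lfloor(n-2)/4\rfloor$ and $M+1=\lfloor e^{d/256}\rfloor$. By Hoeffding's inequality for random sign vectors and the union bound, there are unit vectors $e_0,\ldots,e_M\in\Re^d$ with $|e_i'e_j|\le1/8$ for $i\ne j$. In particular, for $i\ne j$,

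$$\|e_i-e_j\|\ge1,\qquad\|e_i+e_j\|\le3/2.\tag{15}$$

A *path* is an ordering $\xi=(j_0,\ldots,j_M)$ of $\{0,\ldots,M\}$ with $j_0=0$. Its *edges* are the pairs $(j_k,j_{k+1})$. Let
$$Q=\big\{q=(s,t,z)\ \big|\ s,t\in[-3,3],\ z=(z_1,z_2)\in\Re^{2d},\ \|z_1\|,\|z_2\|\le9/8\big\}.$$

Define $\gamma:\Re\mapsto\Re^{2d}$ by linear interpolation between the values
$$\gamma(2\pi k)=(e_{j_k},e_{j_k})\quad(0\le k\le M),\qquad\gamma(2\pi k+\pi)=(e_{j_k},e_{j_{k+1}})\quad(0\le k<M),$$
and let $\gamma$ be constant on each side of $[0,2\pi M]$. Then $\gamma$ is 1-Lipschitz. Put $h=1/32$. For $\theta\in[-3,2\pi M+1]$ and $\nu=(r,\zeta)\in\Re\times\Re^{2d}$ with $\|\nu\|\le2h$, define
$$\Phi(\theta,\nu)=\begin{cases}\big(1+r,\ \theta,\ \gamma(\theta)+\zeta\big)&\text{if }\theta\le0,\\ \big((1+r)\cos\theta,\ (1+r)\sin\theta,\ \gamma(\theta)+\zeta\big)&\text{if }\theta\ge0.\end{cases}$$
The image $T_\xi\subset Q$ is a tube. It enters through the face $t=-3$ and makes one turn in the $(s,t)$ plane for each edge.

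**Lemma 5** *The map $\Phi$ is one-to-one. On $T_\xi$, both $\nu$ and $(\theta-2\pi M)_+$ are Lipschitz functions of $q$, with an absolute constant.*

*Proof.* Let $q=\Phi(\theta,\nu)$ and $\tilde q=\Phi(\tilde\theta,\tilde\nu)$, with $\theta\le\tilde\theta$, and let $\Delta=\|q-\tilde q\|$. The two functions are bounded, so we may assume that $\Delta\le1/100$. Then $\|\gamma(\theta)-\gamma(\tilde\theta)\|\le\Delta+4h<1/4$. We claim that $\tilde\theta-\theta\le2\Delta$. This is clear if $\tilde\theta\le0$.

Suppose that $\theta\ge0$. Comparing the first two coordinates gives $|\tilde\theta-\theta-2\pi l|\le2\Delta$ for an integer $l\ge0$. Hence $\|\gamma(\theta+2\pi l)-\gamma(\theta)\|<1$. If $l\ge1$, then either the first blocks or the second blocks of these two vectors are distinct members of $\{e_0,\ldots,e_M\}$, contradicting Eq. (15). So $l=0$.

Suppose that $\theta<0<\tilde\theta$. The first coordinate of $\tilde q$ is positive, so $|\tilde\theta-2\pi l|<\pi/2$ for an integer $l\ge0$. If $l\ge1$, one block of $\gamma(\tilde\theta)$ is $e_{j_l}$, while both blocks of $\gamma(\theta)$ are $e_0$. This again contradicts Eq. (15). So $\tilde\theta<\pi/2$, and
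$$\Delta\ge\tfrac{15}{16}\sin\tilde\theta-\theta\ge(\tilde\theta-\theta)/2.$$

This proves the claim. The formula for $\Phi$ now gives $\|\zeta-\tilde\zeta\|\le3\Delta$ and $|r-\tilde r|\le4\Delta$. ■

On $T_\xi$, put
$$\mu(q)=\max\big\{\|\nu\|,\ 2h(\theta-2\pi M)_+\big\}.$$
Outside $T_\xi$, put $\mu=2h$ and $\nu=0$. Let $\nu_0(q)=(s-1,\,z-\gamma(0))$, which does not depend on $\xi$. Define $G_\xi:Q\mapsto\Re^{2d+2}$ through its $t$-component and its $(s,z)$-components:
$$G_\xi^{t}=\mu-h,\qquad G_\xi^{(s,z)}=(2-\mu/h)\,\nu+(-2-t)_+\,\nu_0.$$

**Lemma 6** *The mapping $G_\xi$ is bounded and Lipschitz, with absolute constants. If $q\in Q$ satisfies $G_\xi(q)'(\tilde q-q)>-h^2/8$ for all $\tilde q\in Q$, then $\|z_1-e_{j_M}\|\le1/16$.*

*Proof.* Points with $\mu<2h$ are interior to $T_\xi$ relative to $Q$. This follows from invariance of domain when $\theta>-3$, and from the formula for $\Phi$ when $\theta=-3$. So the functions $2h-\mu$ and $(2-\mu/h)\nu$ vanish on the relative boundary of the compact set $T_\xi$, and outside it. They are Lipschitz on $T_\xi$ by Lemma 5, and hence on the convex set $Q$. This proves the first statement.

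For the second, note that a point with $t<-2$ lies in $T_\xi$ exactly when $\|\nu_0\|\le2h$, and that then $\nu=\nu_0$. We exclude four cases by exhibiting a point $\tilde q\in Q$.

1. If $\mu\le h/2$, then $q\in T_\xi$ and $t\le2$. Raising $t$ by 1 gives $G_\xi(q)'(\tilde q-q)\le-h/2$.
2. If $\mu\ge3h/2$ and $t\ge-5/2$, lowering $t$ by $1/2$ gives at most $-h/4$.
3. If $\mu\ge3h/2$ and $t<-5/2$, then $\|\nu_0\|\ge3h/2$ and $G_\xi^{(s,z)}=\lambda\nu_0$ with $\lambda\ge1/2$. Subtracting $\nu_0$ from $(s,z)$ gives at most $-h^2$.
4. If $h/2<\mu<3h/2$ and $\theta\le2\pi M$, then $\|\nu\|=\mu$ and $G_\xi^{(s,z)}=\lambda\nu$ with $\lambda\ge1/2$. Subtracting $\nu$ from $(s,z)$ gives at most $-h^2/8$.

In the only remaining case, $q\in T_\xi$ and $\theta>2\pi M$, so $\|z_1-e_{j_M}\|\le2h$. ■

### 5.2 Moving the Path into the Constraints

Let
$$Y=\{x=(q,a)\mid q\in Q,\ a=(a_1,a_2)\in\Re^{2d},\ \|a_1\|,\|a_2\|\le1\},$$
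with any unused coordinates of $\Re^n$ set to zero. Then $\|x\|\le5$ on $Y$. To an edge $(i,j)$ we attach the two inequalities

$$e_j'a_1\ge e_i'z_1-\tfrac78,\qquad e_i'a_2\ge e_j'z_2-\tfrac78.\tag{16}$$

The random polyhedron $X_w$ imposes the inequalities of each edge of $\xi$ independently with probability $1/2$. Thus $X$ consists of the points of $Y$ that satisfy them for all edges of $\xi$.

For $x\in Y$, let $\Lambda(x)\ge0$ be the largest violation of these inequalities. Their normals have length $\sqrt2$, so

$$\Lambda(x)\le2\sqrt{V(x)}.\tag{17}$$

The point $x/(1+8\Lambda(x)/7)$ lies in $X$. Hence $X\ne\emptyset$, and Eq. (5) holds with $\kappa=(80/7)^2$.

Define, with sums over the edges of $\xi$,
$$A_\xi(q)=\Big(\sum_{(i,j)}\big(e_i'z_1-\tfrac78\big)_+e_j,\ \ \sum_{(i,j)}\big(e_j'z_2-\tfrac78\big)_+e_i\Big).$$
By Eq. (15), if $e_i'z_1>7/8$ then $e_k'z_1-7/8<-1/16$ for all $k\ne i$, and the same holds for $z_2$. So each sum has at most one nonzero term, with coefficient at most $1/4$. It follows that $A_\xi$ is 1-Lipschitz. Since $|e_i'e_j|\le1/8$ for $i\ne j$, it also follows that

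$$(q,A_\xi(q))\in X,\qquad\forall\,q\in Q.\tag{18}$$

**Lemma 7** *There is a single mapping $G$ on $Y$, bounded and Lipschitz with absolute constants, such that $G(q,A_\xi(q))=G_\xi(q)$ for all $q\in Q$ and all paths $\xi$.*

*Proof.* We claim that $\|A_\xi(q)-A_{\tilde\xi}(q)\|<1/16$ implies $G_\xi(q)=G_{\tilde\xi}(q)$. This is clear if $q$ lies in neither tube. By symmetry, let $q=\Phi(\theta,\nu)\in T_\xi$. It suffices to show that $q\in T_{\tilde\xi}$, with the same $\nu$ and $\mu$. The part of the tube with $\theta\le0$ is common to all paths.

If $\theta\in[2\pi k,2\pi k+\pi]$, then $\lambda=e_{j_k}'z_1-7/8\ge1/16$. For each of the two paths, the first block of $A$ is $\lambda$ times the vector of the successor of $j_k$, or zero if there is no successor. By Eq. (15), $j_k$ has the same successor in both paths, or is last in both. If $\theta\in[2\pi k+\pi,2\pi k+2\pi]$, the second block shows in the same way that $j_{k+1}$ has the same predecessor in both. In either case, shifting $\theta$ by a multiple of $2\pi$ represents $q$ in $T_{\tilde\xi}$ with the same $\nu$ and $\mu$. This proves the claim.

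By the claim and boundedness, $\|G_\xi(q)-G_{\tilde\xi}(q)\|\le C\|A_\xi(q)-A_{\tilde\xi}(q)\|$ for an absolute $C$. Since $G_{\tilde\xi}$ and $A_{\tilde\xi}$ are Lipschitz, we obtain, with another absolute constant,
$$\|G_\xi(q)-G_{\tilde\xi}(\tilde q)\|\le C'\big(\|q-\tilde q\|+\|A_\xi(q)-A_{\tilde\xi}(\tilde q)\|\big).$$
So $G$ is well defined and Lipschitz on the set of all points $(q,A_\xi(q))$. By Kirszbraun's theorem [Kir34], a Lipschitz map from a subset of a Euclidean space to another Euclidean space extends with the same constant. The extension is bounded on $Y$ because $Y$ has diameter at most 10. ■

*Proof of Prop. 7(b).* For a constant $\epsilon\in(0,1)$ to be fixed, let
$$F(q,a)=\big(G(q,a),\ \sqrt\epsilon\,a\big).$$
This mapping does not depend on $\xi$. Call $x=(q,a)\in Y$ *accurate* if $V(x)\le\epsilon$ and $F(x)'(y-x)\ge-\epsilon$ for all $y\in X$. We first show that an accurate point determines $j_M$.

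Write $A=A_\xi(q)$. Taking $y=(q,A)$, which is allowed by Eq. (18), gives $\|a\|^2-a'A\le\sqrt\epsilon$. The two blocks of $A$ have coefficients at most $1/4$, so Eqs. (16) and (17) give $\|A\|^2-a'A\le\sqrt\epsilon$. Adding, we obtain
$$\|a-A\|^2\le2\sqrt\epsilon.$$
Taking $y=(\tilde q,A_\xi(\tilde q))$ gives $G(q,a)'(\tilde q-q)\ge-\epsilon-\sqrt\epsilon$. By Lemma 7, for an absolute constant $C$,
$$G_\xi(q)'(\tilde q-q)\ge-C\epsilon^{1/4},\qquad\forall\,\tilde q\in Q.$$
Fix $\epsilon$ with $C\epsilon^{1/4}<h^2/8$. By Lemma 6 and Eq. (15), $e_{j_M}$ is the unique vector among $e_0,\ldots,e_M$ nearest to $z_1$.

Now choose $\xi$ uniformly at random, and reveal to the rule the edges used in each sample. The number $K$ of edges that are never seen is binomial with parameters $M$ and $2^{-N}$. The seen edges split the vertices into $K+1$ segments, one of which starts at 0. Every path containing the seen edges gives the observations the same probability, $2^{-MN}$. So, given the observations, the other $K$ segments are in uniformly random order. The probability that the rule identifies $j_M$ is therefore at most
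$$\mathbf E\Big[\frac1{\max\{K,1\}}\Big]\le\mathbf E\Big[\frac2{K+1}\Big]\le\frac{2^{N+1}}{M+1}.$$
For $N\le n/1024$ and large $n$, this is below $0.01$. Hence, for some $\xi$, the output is accurate with probability below $0.01$. ■

## 6 Applications and Examples

**Example 1 (The scenario approach is not dimension-free).** We adapt a type of example from [SSSS10] and [Fel16]. Index the coordinates by the $N$-element subsets $A$ of $\{1,\ldots,2N\}$. Let $Y=\{x\ge0\mid\sum_Ax_A\le1\}$, let $w$ be uniform on $\{1,\ldots,2N\}$, and let
$$X_w=\{x\mid x_A=0\ \text{whenever }w\notin A\}.$$
Take $F(x)=x-c$, where the $c_A$ are distinct positive even integers. The scenario solution is the vertex of $Y$ with the largest $c_A$ among the sets $A$ that contain the sample. It has $V=1/2$, however large $N$ is. On the same problem, the relaxed rule has $\mathbf E[V]\le16/(N+1)$.

**Example 2 (Games with uncertain shared constraints).** Let $Y$ be a product of strategy sets, and let player $i$ have a continuously differentiable cost $J_i$ that is convex in the player's own strategy. Suppose that the mapping $F$ formed by the players' own gradients is pseudomonotone. Then (3) and convexity give
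$$\sum_i\big(J_i(y_i,\hat x_{N,-i})-J_i(\hat x_N)\big)\ge0,\qquad\forall\,y\in X.$$
So the total gain from unilateral moves to the components of any robustly feasible profile is nonpositive. The bound of Prop. 1 depends on the number of players only through $R$.

**Example 3 ($\ell_p$ balls).** Let $Y$ be the unit ball of $\|\cdot\|_\circ=\|\cdot\|_p$, with $2\le p<\infty$ and $n\ge N$. The dual norm has type $p/(p-1)$ with constant 1, so $\rho_N\le N^{-1/p}$. A coordinate cube shows that $D(2N^{-1/p})\ge N$. By Prop. 4, the optimal worst-case value of $\mathbf E[W]$ lies between $N^{-1/p}/4$ and $2N^{-1/p}$.

**Example 4 (Distribution functions).** Let $Y=\{0\le x_1\le\cdots\le x_n\le1\}$, with the maximum norm. The expectation in the definition of $\rho_N$ is convex in each $g_i$, so it is maximized by signed coordinate vectors. The maximum over $Y$ is then bounded by the maximum of a random walk, and Doob's inequality gives $\rho_N\le2/\sqrt N$. Hence the errors in Props. 4 and 6 are at most $4/\sqrt N$ for all $n$. No such bound follows from a worst-case regret bound. The set $Y$ contains all step vectors, so by bisection an adversary forces a constant regret per round for about $\log_2n$ rounds.

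## 7 Concluding Remarks

For continuous pseudomonotone VIs on a compact convex set, the number of sampled constraints needed for approximate feasibility is governed by the geometry of that set. It does not depend on the mapping or on the regularity of the constraints. For general Lipschitz mappings, a number of samples proportional to the dimension can be necessary.

Three questions remain open. In general norms we proved only the weak inequality (4), and we do not know whether (3) can be achieved at the same rate. The bounds of Prop. 4 in terms of $\Psi_N$ differ by a factor of order $\log^3N$. Finally, our rules solve their subproblems exactly, and the average (11) has exponentially many terms, although it can be approximated by random subsamples without new data. It would be useful to know when an incremental method, with one projection per iteration, can attain the guarantee of Prop. 1.
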